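# Kernels for Derivative-Based Boundary Bias Reduction: The Sharp Interior Variance Constant at Even Orders, and One Kernel for Infinitely Many Orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** The boundary correction of Bearse and Rilstone (2009) requires a matrix of incomplete moments to be invertible throughout the boundary region. A method is given for constructing smooth symmetric kernels on $[-1,1]$ with this property. For each even $s\ge4$, the infimum of the interior variance constant over such kernels of order $s$ is shown to equal the classical minimum variance bound. Approaching the infimum forces the variance constant at the endpoint to diverge. A single smooth log-concave kernel on $[-1,1]$ is also constructed for which the correction exists along a geometric sequence of orders.

## 1. Introduction

A kernel density estimator is biased near an endpoint of the support, and the usual remedies combine several estimators linearly. Gasser and Müller (1979) multiply the kernel by a polynomial, Rice (1984) combines two bandwidths, and Jones (1993) combines a kernel with its derivative. Bearse and Rilstone (2009) extend the last device to any order.

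Their estimator is as follows. Let $Y_1,\dots,Y_N$ be i.i.d. with density $f$ on $[0,\infty)$, let $\gamma$ be the bandwidth, and let $K$ be a kernel on $[-1,1]$. Put

$$Q_s(q)=\left(\int_{-1}^{q}K^{(i)}(w)\frac{(-w)^j}{j!}\,dw\right)_{0\le i,j<s},\qquad L_q=(1,0,\dots,0)\,Q_s(q)^{-1}\big(K,\dots,K^{(s-1)}\big)^T, \tag{1.1}$$

$$\tilde f(y)=\frac1{N\gamma}\sum_{i=1}^N L_{y/\gamma}\Big(\frac{y-Y_i}{\gamma}\Big). \tag{1.2}$$

Call $K$ *$s$-regular* if $Q_s(q)$ is invertible for every $q\in[0,1]$. Then $\int_{-1}^qL_q=1$ and $\int_{-1}^q w^jL_q=0$ for $0<j<s$. If $f,\dots,f^{(s)}$ are bounded, the bias is therefore $O(\gamma^s)$ and the variance is $O(1/(N\gamma))$, uniformly in $y\ge0$. If $K$ also has *order $s$*, meaning that $\int w^jK=0$ for $0<j<s$, the leading term of the variance at a fixed $y>0$ is $f(y)\int K^2/(N\gamma)$.

Bearse and Rilstone take regularity as an assumption. It is a real restriction: we show below that the fourth order kernel in their simulations is not 4-regular. It is thus unclear how small the constant $\int K^2$ can be under their assumptions, or whether any one compactly supported kernel can reach arbitrarily high orders.

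The closest general tool known to us is total positivity. Suppose that $K$ is a smooth Pólya frequency density of order $s$. By Förster, Kieburg and Kösters (2017, Theorem 2.9) and Andréief's identity, $\det Q_s(q)$ is then the distribution function of the largest eigenvalue of a random matrix. This answers neither question. Higher order kernels take negative values, and no compactly supported density is a Pólya frequency function of unbounded order (Schoenberg, 1951). For local polynomial fitting, Young, Shah and Samworth (2026, Proposition 22) construct higher order kernels for which one moment matrix is invertible. Here a continuum of matrices must be inverted, and a generic perturbation does not remove a sign change of the determinant.

We answer both questions using even orders $s\ge4$. The infimum of $\int K^2$ over $s$-regular kernels of order $s$ on $[-1,1]$ is

$$V_s=\frac{s^2}{2^{2s+1}}\binom{s}{s/2}^2. \tag{1.3}$$

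This is the value found by Gasser, Müller and Mammitzsch (1985) without the regularity constraint. Moreover, one infinitely differentiable log-concave density on $[-1,1]$ is $s$-regular for every $s$ in a geometric sequence.

The idea is easiest to see when $s=4$. Let $G$ be the fourfold integral of $K$ and put $h_k=\det(G^{(i+j)})_{0\le i,j<k}$. Then $\det Q_4=h_4$ and $h_4h_2=h_3h_3''-(h_3')^2$, while $h_3$ is affine in $K$ with slope $h_2$. Suppose that $h_2<0$. Regularity then says that $h_3h_3''<(h_3')^2$. If $h_3$ has no zeros, this makes $|h_3|$ log-concave, which is a rigid condition. However, the inequality allows $h_3$ to cross zero steeply and return, and each such excursion gives it a fresh start at negligible cost in $L^2$.

Solving an inequality pointwise and then joining the solutions by small rapid changes is the strategy of the h-principle (Gromov, 1986). The usual ampleness hypothesis fails here, so we construct the joins directly.

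Section 2 proves the approximation result and derives (1.3). Section 3 constructs the kernel with infinitely many orders. Section 4 is a summary.

## 2. Approximation properties and example

We begin with notation. A *smooth kernel* is an even $C^\infty$ function on the line that vanishes outside $(-1,1)$ and integrates to one. Let $W^m$ be the Sobolev space of functions with $m$ derivatives in $L^2$. On a compact interval, convergence in $W^m$ implies convergence in $C^{m-1}$. Throughout, $s=2n\ge4$.

For a function $G$, put

$$H_k=(G^{(i+j)})_{0\le i,j<k},\qquad h_k=\det H_k,\qquad h_0=1 .$$

The determinant $h_k$ is affine in $G^{(2k-2)}$ with slope $h_{k-1}$. When $h_1,\dots,h_k$ are nonzero, the *pivots* $d_j=h_j/h_{j-1}$, $j\le k$, include as many of each sign as do the eigenvalues of $H_k$. Sylvester's identity (see Karlin, 1968) gives

$$h_{k+1}h_{k-1}=h_kh_k''-(h_k')^2. \tag{2.1}$$

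We say that $G$ is *balanced* at a point if $H_s$ has $n$ positive and $n$ negative eigenvalues there. It has *room at level $k$* if $H_k$ has more than $k-n$ positive and more than $k-n$ negative eigenvalues. Both conditions are open.

Given a smooth kernel, put

$$m_j(q)=\int_{-1}^q\frac{(q-w)^j}{j!}K(w)\,dw,\qquad G=m_{s-1}, \tag{2.2}$$

so that $G^{(s)}=K$. Replacing $(-w)^j/j!$ by $(q-w)^j/j!$ in (1.1) is a unit triangular change of columns. Integration by parts then turns the $(i,j)$ entry into $G^{(s-1+i-j)}(q)$. Hence $\det Q_s=\pm h_s$.

At $q=1$ we have $G^{(s-1)}=1$, and all higher derivatives vanish. So $H_s(1)$ is nonsingular with a zero $n\times n$ diagonal block, and $G$ is balanced at $1$. By continuity, *$K$ is $s$-regular if and only if $G$ is balanced on $[0,1]$.*

**Lemma 1.** Let $n\le k\le s-2$ and write $A_j=(a_{u+v})_{0\le u,v<j}$. Suppose that $a_0,\dots,a_{2k}$ are given and that $A_k$ has more than $k-n$ eigenvalues of each sign. Then the sequence can be extended so that $A_s$ has $n$ eigenvalues of each sign.

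**Proof:** We arrange inductively that $A_j$ has at least $j-n$ eigenvalues of each sign. This holds for $j=k+1$ by interlacing. For $j<s$, the matrix $A_{j+1}$ borders $A_j$ by $b=(a_j,\dots,a_{2j-1})^T$ and $a_{2j}$, where $a_{2j-1}$ and $a_{2j}$ are free.

Suppose that $A_j$ is nonsingular. Since $2(j-n)<j$, at most one sign occurs only $j-n$ times. We can give the Schur complement $a_{2j}-b^TA_j^{-1}b$ that sign.

Suppose that $A_j$ is singular. Choose a null vector $p=(p_0,\dots,p_{j-1})^T$ whose last nonzero entry is as late as possible. If $p_{j-1}\ne0$, choose $a_{2j-1}$ so that $b^Tp\neq0$. If $p_{j-1}=0$, then $b^Tp\ne0$ already, since otherwise $(0,p_0,\dots,p_{j-2})^T$ would be a null vector. Bordering by a column that is not orthogonal to the null space adds one eigenvalue of each sign. QED

**Lemma 2.** Let $n\le k\le s-2$. Suppose that $G$ is smooth on a compact interval $I$, is balanced at both ends, and has room at level $k$ throughout. Then $G$ is a limit in $W^{2k}(I)$ of smooth functions that are balanced throughout $I$ and equal $G$ near the ends.

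**Proof:** Call a function *repairable* if it satisfies the conclusion, and call the lemma $(A_k)$. We prove it together with the following statement.

$(B_k)$: Let $G\in C^{2k-1}(I)$ be piecewise smooth with finitely many interior breaks. If $G$ is balanced everywhere, including both one-sided limits at the breaks, and has room at level $k$ at each break, then it is repairable.

We use one reduction repeatedly. Let $I'$ be an interval in the interior of $I$, with $G$ smooth and balanced on the closure $Z$ of $I\setminus I'$. Suppose that $G_\nu\to G$ in $W^{2k}(I)$ and in $C^\infty(Z)$, and that each $G_\nu$ is repairable on $I'$. Then $G$ is repairable on $I$, because for large $\nu$ a fixed cutoff joins $G_\nu$ to $G$ within $Z$ without destroying balance. So it suffices to find approximants that converge in $W^{2k}$, converge smoothly near the ends, and fall under a case already settled.

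In $(B_k)$ the breaks can be treated separately, so we assume a single break, at $0$. After adding a small polynomial and shrinking $I$, we may also assume that there is room throughout $I$ and that $h_1,\dots,h_s$ are bounded away from zero.

*Step 1: $(B_k)$ implies $(A_k)$.* Choose $I'$ as above. By Lemma 1, at each point of $I'$ there are constants $b_1,\dots,b_{2s-2-2k}$ such that replacing each $G^{(2k+j)}$ by $G^{(2k+j)}+b_j$ makes $H_s$ balanced. The same constants work nearby. Thus $I'$ splits into finitely many closed intervals, on each of which one set of constants works.

Cut these intervals into cells of length at most $\delta$. Define $\phi\in C^{2k-1}(I)$ by taking $\phi=0$ to the left of $I'$, $\phi^{(2k)}=0$ to its right, and

$$\phi^{(2k)}(t)=\sum_{j\ge1} b_j\frac{(t-t_i)^j}{j!}$$

on the cell with left end $t_i$. Uniformly, $\phi^{(j)}=O(\delta)$ for $j\le2k$, and $\phi^{(2k+j)}=b_j+O(\delta)$ on the cells. For small $\delta$, statement $(B_k)$ therefore applies to $G+\phi$.

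*Step 2: $(B_{s-2})$ holds.* Here $k=s-2$, and room means that $H_{s-2}$ has $n-1$ eigenvalues of each sign. Balance is then equivalent to $h_sh_{s-2}<0$. By (2.1), this says that $h=h_{s-1}$ satisfies

$$hh''<(h')^2. \tag{2.3}$$

Suppose first that $h(0-)h(0+)<0$. Replace $h$ by $\operatorname{sgn}(h)\min(|h|,\Lambda|t|)$ with $\Lambda$ large. Near zero this function is linear and satisfies (2.3). On either side, the logarithm of its modulus has negative second derivative apart from one concave corner. Round the corners, keeping that derivative negative.

If instead $h(0-)h(0+)>0$, first replace $h$ by $-h$ on $(0,\delta)$, and then treat the two jumps in the same way. In both cases we obtain smooth, uniformly bounded functions $\tilde h$ that satisfy (2.3) and equal $h$ outside $[-2\delta,2\delta]$.

Now solve $h_{s-1}[\tilde G]=\tilde h$ with the initial values of $G$ at the left end. This is a differential equation of order $2k$, affine in the highest derivative, whose leading coefficient $h_k$ is nonzero along $G$. Also $\tilde h\to h$ in $L^2$ as $\delta\to0$. By Gronwall's inequality, $\tilde G$ exists on $I$ for small $\delta$ and converges to $G$ in $W^{2k}$, and smoothly near the ends. It retains room, so it is balanced by (2.3).

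*Step 3: $(A_{k+1})$ implies $(B_k)$ for $k\le s-3$.* The pivots $d_1,\dots,d_k$ are continuous at $0$. By balance, the lists of signs of $d_{k+1},\dots,d_s$ on the two sides are rearrangements of each other. Room says that both signs occur in this list. Since $s-k\ge3$, some sign $\sigma$ occurs at least twice.

We show that either list can be rotated. Choose $A$ with the sign of $d_s(0-)$ and with $|A|>|d_{k+1}(0-)|$. Put $\phi(t)=A\Lambda^{-2k}e^{\Lambda t}$ for $t\le0$, and continue $\phi$ to the right by its Taylor polynomial of degree $2k-1$. As $\Lambda\to\infty$, $\phi$ tends to zero in $W^{2k}$, and smoothly on the right half of $I$ and near the left end. On the left half it changes $H_j$ by a matrix of rank one. Hence, uniformly there,

$$h_j[G+\phi]=h_j+A\Lambda^{2(j-1-k)}e^{\Lambda t}\{h_{j-1}+O(1/\Lambda)\}. \tag{2.4}$$

For $j=s$ the two terms have the same sign, so balance is preserved. At $0-$, the new $h_j$ has the old sign if $j\le k$, and the sign of $Ah_{j-1}$ if $j>k$. The new pivots beyond the $k$th therefore have the signs of $d_s,d_{k+1},\dots,d_{s-1}$. The signs on the right are unchanged. Reflection preserves each $h_j$, so the right list can be rotated in the same way.

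After finitely many rotations, shrinking the interval each time, we may assume that $d_{k+1}$ has sign $\sigma$ on both sides. Both signs still occur among the later pivots, so there is room at level $k+1$.

Now mollify $G$ with a nonnegative mollifier. The pivot $d_{k+1}$ equals $G^{(2k)}$ minus a continuous function of the lower derivatives, and these converge uniformly. The mollified functions thus have the same signs of $d_1,\dots,d_{k+1}$, so $(A_{k+1})$ applies to them. They converge to $G$ in $W^{2k}$, and smoothly away from $0$. This proves $(B_k)$.

The three steps give the lemma by downward induction on $k$. QED

**Proposition 1.** Let $s=2n\ge4$, let $K$ be a smooth kernel, and define $G$ by (2.2).

(a) Let $l\ge0$ be an integer. Suppose that $H_{n+l}(q)$ has more than $l$ eigenvalues of each sign for every $q\in[0,1]$. Then $K$ is a limit in $W^{2l}$ of $s$-regular smooth kernels. These have the same moments of order less than $s$ as $K$, and equal $K$ outside a fixed compact subset of $(-1,1)$.

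(b) Suppose that $H_n(q)$ is definite for some $q\in[0,1]$. Then, among smooth kernels with those moments, the $s$-regular ones are nowhere dense in some $L^2$ neighborhood of $K$.

**Proof:** (a) The hypothesis gives room at level $k=n+l$, and forces $k\le s-2$. Also $G$ is balanced on some interval $[1-\eta,1]$. We first make it balanced at zero.

A small even perturbation near zero, adjusting $G(0),G''(0),\dots$ in turn, makes $h_1(0),\dots,h_k(0)$ nonzero. By room, fewer than $n$ of the first $k$ pivots have either sign. Choose $G^{(2k)}(0),G^{(2k+2)}(0),\dots,G^{(2s-2)}(0)$ in turn so that the remaining pivots give balance. These values are obtained by adding $p(t)\chi(t/\delta)$, where $p$ is an even polynomial divisible by $t^{2k}$ and $\chi$ is an even cutoff equal to one near zero. This term is $O(\delta^{1/2})$ in $W^{2k}$, so room persists.

Apply Lemma 2 on $[0,1-\eta]$. Extend the total change $\phi$ evenly, and by zero outside $[-1+\eta,1-\eta]$. It is smooth and arbitrarily small in $W^{s+2l}$. The kernel $K+\phi^{(s)}$ has the required moments, and its $s$-fold integral $G+\phi$ is balanced on $[0,1]$.

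(b) Suppose that $H_n$ is positive definite on a closed interval $J\subset(0,1)$. The negative definite case is analogous. The functions $G,\dots,G^{(s-1)}$ depend continuously, in the uniform norm, on $K\in L^2$. So $H_n$ stays uniformly positive definite on $J$ for all $\tilde K$ near $K$.

If $\tilde K$ is $s$-regular, its matrix $H_{n+1}$ cannot be positive definite. The last entry of that matrix is $\tilde K$. Hence $\tilde K\le b^TH_n^{-1}b\le C$ on $J$, where $b=(\tilde G^{(n)},\dots,\tilde G^{(s-1)})^T$ and $C$ does not depend on $\tilde K$. The condition $\tilde K\le C$ on $J$ is closed in $L^2$. It has empty interior, since an added term $\phi^{(s)}$ can be arbitrarily tall and yet small in $L^2$. QED

We apply this to the standard higher order kernels. For an integer $\mu\ge0$, put

$$K_{s,\mu}(w)=\frac{c\,B^{(s-1)}(w)}{w}\,1[|w|\le1],\qquad B(w)=(1-w^2)^{s-1+\mu}, \tag{2.5}$$

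where $c$ makes the integral one. Integration by parts shows that $K_{s,\mu}$ has order $s$. The cases $\mu=0$ and $\mu=1$ are the minimum variance and optimal kernels of Gasser, Müller and Mammitzsch (1985). Larger $\mu$ gives the kernels of Müller (1984).

**Proposition 2.** Let $s\ge4$ be even.

(a) Every $K_{s,\mu}$ is an $L^2$ limit of $s$-regular smooth kernels of order $s$.

(b) The infimum of $\int K^2$ over $s$-regular smooth kernels of order $s$ is $V_s$. No kernel of order $s$ on $[-1,1]$ has a smaller value.

(c) Along every sequence of $s$-regular smooth kernels of order $s$ with $\int K^2\to V_s$, the endpoint variance constant $\int_{-1}^0L_0^2$ tends to infinity.

**Proof:** (a) Write $K=K_{s,\mu}$. Cutting off near $\pm1$ and restoring the moments with fixed even bumps approximates $K$ in $L^2$ by smooth kernels of order $s$. Their matrices $H_n$ converge uniformly. By Proposition 1(a) with $l=0$, it suffices to show that the last $2\times2$ block of $H_n$, namely

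$$\begin{pmatrix}m_3&m_2\\ m_2&m_1\end{pmatrix},$$

is indefinite on $[0,1]$.

We first bound $m_0$. Put $u(w)=\int_w^1tK(t)\,dt=-cB^{(s-2)}(w)$, $a=u(0)$ and $v=a-u$. Differentiating $(1-w^2)B'+2(s-1+\mu)wB=0$ a further $s-1$ times gives

$$(1-w^2)u''+2\mu wu'+\lambda u=0,\qquad\lambda=(s-1)(s+2\mu). \tag{2.6}$$

The function $E=\lambda u^2+(1-w^2)(u')^2$ has derivative $-(4\mu+2)w(u')^2\le0$ on $[0,1]$. Thus $|u|\le|a|$, and $v$ has the sign of $a$. Integration by parts gives

$$\int_0^qK=\frac{v(q)}q+\int_0^q\frac{v(w)}{w^2}\,dw. \tag{2.7}$$

Taking $q=1$ shows that $a>0$, that $v\ge0$, and that the last integral never exceeds $1/2$.

On its support, $K$ is an even polynomial with only real zeros, by Rolle's theorem, and $K(0)=\lambda a>0$. It therefore decreases on $[0,w_1]$, where $w_1\in(0,1)$ is its first positive zero. So does $v(w)/w^2=\int_0^1tK(tw)\,dt$. For $q\le w_1$ this gives $v(q)/q\le\int_0^qv/w^2\le1/2$.

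At $w_1$ we have $u'=0$ and $u''\ge0$, so $u(w_1)\le0$ by (2.6). Since $E$ decreases, $u(q)\ge u(w_1)$ for $q\ge w_1$. Hence $v(q)/q\le1/2$ for these $q$ too, and (2.7) yields

$$\tfrac12\le m_0(q)\le\tfrac32,\qquad0\le q\le1. \tag{2.8}$$

Next, $m_1(0)=a$, $m_2(0)=0$, and integration by parts gives $m_3(0)=-cB^{(s-4)}(0)/3$. The even Taylor coefficients of $B$ alternate in sign, so $a>0$ implies $m_3(0)<0$. By (2.8), $m_1>0$ on $[0,1]$. Taylor's formula gives

$$m_3-\frac{2q}3m_2+\frac{q^2}9m_1=m_3(0)-\frac{aq^2}{18}+q^3\int_0^1\psi(t)\,m_0(q-qt)\,dt, \tag{2.9}$$

where $\psi(t)=t^2/2-2t/3+1/9$. On $[0,1]$ we have $\int\psi=-1/18$ and $\psi\le1/9$, and $\psi<0$ on $[1/5,1]$. By (2.8), the integral in (2.9) is at most $-1/36+1/45<0$. The quadratic form of the block is thus positive at $(0,1)$ and negative at $(1,-q/3)$.

(b) On its support, $K_{s,0}$ is a polynomial of degree $s-2$. Any kernel $K$ of order $s$ on $[-1,1]$ therefore satisfies $\int KK_{s,0}=K_{s,0}(0)$. This gives the classical identity

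$$\int K^2=K_{s,0}(0)+\int(K-K_{s,0})^2. \tag{2.10}$$

In terms of Legendre polynomials, the Christoffel–Darboux formula gives $K_{s,0}(0)=\sum_{j<s}(j+\frac12)P_j(0)^2=s^2P_s(0)^2/2=V_s$. Part (a) shows that this bound is the infimum.

(c) By (2.10), the kernels $K_\nu$ converge to $K_{s,0}$ in $L^2$. Write their endpoint kernels as $L_0=p_\nu(D)K_\nu$, where $D=d/dw$ and $\deg p_\nu<s$. Suppose that these are bounded in $L^2(-\infty,0)$ along a subsequence.

Put $\theta_\nu=1/(1+|p_\nu|)$, using any norm on the coefficients. Along a further subsequence, $\theta_\nu\to\theta$ and $\theta_\nu p_\nu\to p$ with $\theta+|p|=1$, and $\theta_\nu L_0$ converges weakly in $L^2(-\infty,0)$. Its limit is the distribution $p(D)K_{s,0}$. Since $K_{s,0}$ jumps at $-1$, $p$ must be constant. The condition $\int_{-1}^0wL_0=0$ gives $pa=0$, so $p=0$. The condition $\int_{-1}^0L_0=1$ then gives $\theta=0$, a contradiction. QED

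**Remarks:**

1. For an $s$-regular smooth kernel of order $s$, the first row of $Q_s(1)$ is $(1,0,\dots,0)$. So (1.2) is the ordinary kernel estimator for $y\ge\gamma$. Convergence in $L^2[-1,1]$ implies convergence of moments, and Proposition 2(a) therefore recovers the interior bias constant of each standard kernel as well as its variance constant.

2. Each kernel constructed has a variance constant that is bounded over the boundary region. Part (c) shows that this bound must deteriorate as the interior optimum is approached.

3. For $L^2$ approximation, the criterion in Proposition 1 is sharp except in the semidefinite borderline case. Case (b) does occur among kernels of order $s$, since adding $\phi^{(s)}$ can prescribe any finite number of derivatives of $G$ at $q=1/2$.

As an example, take $K_{4,1}(w)=\frac{15}{32}(3-10w^2+7w^4)$, the quartic kernel in the simulations of Bearse and Rilstone (2009). With derivatives taken inside $(-1,1)$, as in their paper,

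$$Q_4(0)=\frac{15}{32}\begin{pmatrix}16/15&1/6&0&-1/144\\3&16/15&1/6&0\\8&11&76/15&3/2\\-84&-56&-21&-28/5\end{pmatrix},\qquad Q_4(1)=\begin{pmatrix}1&0&0&0\\0&1&0&0\\15/2&0&19/4&0\\0&-105/2&0&-21/4\end{pmatrix}.$$

The determinants are $7161/2^{24}$ and $-399/16$, so $Q_4$ is singular somewhere in the boundary region. This may explain why their Table 2 shows a variance at $s=4$ more than four times that at $s=5$. By Proposition 2(a), an arbitrarily small $L^2$ change of the kernel removes every singularity and keeps the order.

## 3. One kernel for infinitely many orders

We now turn to nonnegative kernels. The bias and variance orders stated after (1.2) use only regularity, so they apply to these kernels. To make a kernel regular at a new order without disturbing the earlier ones, we need Proposition 1(a) with $l$ large. The next lemma supplies the eigenvalues without any bound on the derivatives of the kernel. Its proof uses the divided difference kernel familiar from Pick–Loewner theory.

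**Lemma 3.** Let $K_0$ be a smooth kernel that is positive on $(-1,1)$. There is an $l_0$ such that, for every $l\ge l_0$, every smooth kernel $K\ge K_0/2$ and every $q\in[0,1]$, the matrix $(m_{1+j+k}(q))_{0\le j,k<50l}$ has more than $l$ eigenvalues of each sign.

**Proof:** Put

$$g(z)=\int_{-1}^q\exp\Big(z\,\frac{q-w}{1+q}\Big)K(w)\,dw=\sum_{j\ge0}g_jz^j.$$

Then $g_j=m_j(q)/(1+q)^j\in[0,1/j!]$, and it suffices to consider the matrix $(g_{1+j+k})$. We have $|g(z)|\le\exp(\max(\operatorname{Re}z,0))$. For $R>0$ and $0<\eta<1$ we also have

$$g(R)\ge\tfrac12e^{(1-\eta)R}\int_{-1}^{-1+\eta}K_0. \tag{3.1}$$

Fix $\beta\in\{-2,2\}$ and put $R=7l$.

*Step 1: for large $l$, $g-i\beta$ has more than $l$ zeros, counted with multiplicity, in $\{|z|<R,\ \operatorname{Im}z>0\}$.* Take any sequence of triples $(l,K,q)$ with $l\to\infty$, and put

$$U_l(z)=R^{-1}\log|g(Rz)-i\beta|.$$

These functions are subharmonic and at most $\max(\operatorname{Re}z,0)+R^{-1}\log3$. They are nonnegative on the left half-plane, and $U_l(1)\to1$ by (3.1).

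We use the following compactness theorem (Hörmander, 1983, Theorem 4.1.9). Suppose that a sequence of subharmonic functions on the plane is locally uniformly bounded above and does not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U$, and its pointwise upper limit is at most $U$.

Here $U=0$ on the left half-plane, $U\le\operatorname{Re}z$ on the right half-plane, and $U(1)\ge1$. By the maximum principle, $U=\max(\operatorname{Re}z,0)$. Thus $\Delta U_l$ converges vaguely to length measure on the imaginary axis. The measure $\Delta U_l$ gives mass $2\pi/R$ to each rescaled zero, and the limit gives mass one to the open upper half of the unit disc. The number of zeros is therefore at least $(7/(2\pi)-o(1))l$ along the subsequence. Since the original sequence was arbitrary, the claim holds uniformly in $K$ and $q$.

*Step 2: a definite subspace for the infinite matrix.* Let $\omega$ be the monic polynomial formed from $l+1$ of these zeros. For a nonzero complex polynomial $p$ of degree at most $l$, put $r=p/\omega$ and

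$$T\psi=\frac1{2\pi i}\oint\psi(z)r(z)\,dz,\qquad v_j=T(z^j).$$

The contour surrounds the zeros of $\omega$ within the upper half-plane. Let $T^*$ be the conjugate functional, acting on a variable $\zeta$ in the lower half-plane, so that $T^*(\zeta^j)=\bar v_j$. Then $T$ annihilates analytic multiples of $g-i\beta$, and $T^*$ annihilates those of $g+i\beta$. Hence

$$\sum_{j,k\ge0}g_{1+j+k}v_j\bar v_k=TT^*\,\frac{g(z)-g(\zeta)}{z-\zeta}=TT^*\,\frac{2i\beta}{z-\zeta}=\frac\beta\pi\int_{-\infty}^\infty|r(x)|^2dx. \tag{3.2}$$

The last equality uses $\int dx/\{(x-z)(x-\zeta)\}=2\pi i/(z-\zeta)$ and $T\{1/(x-z)\}=r(x)$.

*Step 3: truncation.* Laplace's integral gives $|P_j(z/R)|^2\le(2+\sqrt5)^{2j}\le18^j$ on $|z|=2R$. Expand $p$ in these polynomials. By the Cauchy–Schwarz inequality, on that circle

$$|p(z)|^2\le\frac{(l+1)^2}{2R}\,18^l\int_{-R}^R|p|^2.$$

Also $|\omega|\ge R^{l+1}$ on the circle, and $|\omega|\le(2R)^{l+1}$ on $[-R,R]$. Computing $v_j$ by integration over the circle therefore gives

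$$|v_jv_k|\le8R(l+1)^2\,72^l\,(2R)^{j+k}\int|r|^2 .$$

Since $g_{1+j+k}\le1/(1+j+k)!$, the terms of (3.2) with $j+k\ge50l$ have total modulus at most

$$8R(l+1)^2\,72^l\sum_{t\ge50l}\frac{(14l)^t}{t!}\int|r|^2\le16R(l+1)^2\Big\{72\Big(\frac{14e}{50}\Big)^{50}\Big\}^l\int|r|^2 .$$

The number in braces is less than $10^{-3}$. For large $l$, the sum over $j,k<50l$ thus has the sign of $\beta$ for every $p\neq0$. The linear map $p\mapsto(v_j)_{j<50l}$ is then injective, and the form is definite on its $(l+1)$-dimensional range. Taking $\beta=2$ and $\beta=-2$ completes the proof. QED

**Proposition 3.** Let $K_0$ be a smooth kernel that is positive on $(-1,1)$, let $m\ge0$ be an integer, and let $\varepsilon>0$. There is an $s_*$ with the following property. For every sequence of even integers with $s_1\ge s_*$ and $s_{j+1}\ge50s_j$, some smooth kernel $K\ge K_0/2$ with $\|K-K_0\|_{C^m}<\varepsilon$ is $s_j$-regular for all $j$. If $(\log K_0)''<0$ on $(-1,1)$, then $K$ can be chosen log-concave.

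**Proof:** Choose an even $s_0\ge\max(2l_0,m+1,4)$ and put $s_*=50s_0$. We construct smooth kernels $K_j$, $j\ge1$, such that $K_j$ is $s_j$-regular and $K_j>K_0/2$ on $(-1,1)$. By (1.1), there is then a $\rho_j>0$ such that all smooth kernels within $\rho_j$ of $K_j$ in $C^{s_j-1}$ are $s_j$-regular.

Given $K_{j-1}$, take $s=s_j$, $n=s_j/2$ and $l=s_{j-1}/2$, so that $n\ge50l$. With its rows and columns reversed, the matrix in Lemma 3 is a principal submatrix of $H_n$, and hence of $H_{n+l}$. By interlacing, Proposition 1(a) applies. It gives an $s_j$-regular kernel $K_j$ with

$$\|K_j-K_{j-1}\|_{C^{s_{j-1}-1}}<2^{-j}\min(\varepsilon,\rho_1,\dots,\rho_{j-1}). \tag{3.3}$$

The change is arbitrarily small in $C^2$ and is supported in a compact subset of $(-1,1)$ that does not depend on its size. We can therefore keep $K_j>K_0/2$ and, where relevant, $(\log K_j)''<0$.

By (3.3), the sequence converges with all its derivatives to a smooth kernel $K$. The limit lies within $\varepsilon$ of $K_0$ in $C^m$, and within $\rho_j$ of $K_j$ in $C^{s_j-1}$ for every $j$. The lower bound and log-concavity pass to the limit. QED

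**Remarks:**

1. The kernel $K_0\propto\exp\{-1/(1-w^2)\}$ satisfies all the hypotheses. With the resulting $K$, suppose that $f,\dots,f^{(\alpha)}$ are bounded for some integer $\alpha\ge1$. Taking any $s_j\ge\alpha$ and $\gamma=N^{-1/(2\alpha+1)}$ gives mean squared error $O(N^{-2\alpha/(2\alpha+1)})$, uniformly on $[0,\infty)$. One kernel thus serves for every finite degree of smoothness.

2. We have not optimized the ratio 50. The proof gives no useful bound on how the constants in the mean squared error grow with $j$.

## 4. Conclusion

At even orders $s\ge4$, the invertibility assumption behind derivative-based boundary correction does not raise the infimum of the interior variance constant. The standard kernels (2.5) are all limits of smooth kernels that satisfy it, although the minimum variance kernel can be approached only with a diverging variance constant at the endpoint. Compact support places no ceiling on the order of bias reduction, since a single smooth log-concave kernel is regular along a geometric sequence of orders. These are existence results, and we make no claim about the finite sample performance of the kernels constructed.
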